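# Bounded scaling functions and approximation order in multiscale local polynomial transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximation theorem for the multiscale local polynomial transform (MLPT) assumes that the scaling functions are bounded. This paper proves boundedness for every order $p$ and every nonnegative, compactly supported kernel of bounded variation. The bandwidths must decrease geometrically, by a factor of at least two, and the local discrepancy of the knots must stay below a fixed constant. If the knots are weighted by their cell lengths, small gaps suffice. No bound on the number of knots in a window is needed. The result gives the approximation order $p$, the leading error term, a variance bound, and limit functions with Hölder exponent close to $p$. On an interval, boundedness and approximation order extend to the end points for the local linear transform with an even concave kernel, and for all orders when the boundary windows are shifted. A counterexample shows that small gaps and bounded predictions do not suffice for unweighted knots.

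**keywords** local polynomial, multiscale, subdivision, irregular knots, discrepancy

## 1 Introduction

This paper studies the scaling functions of the Multiscale Local Polynomial Transform (MLPT) [Jansen and Amghar, 2017], which arise from repeated local polynomial smoothing with ever smaller bandwidths. Its starting point is Theorem 1 of Jansen [2025]. That theorem considers functions $\varphi_{j,k}$, attached to knots $x_{j,k}$, under four assumptions:

- (A1) they reproduce polynomials of degree below $p$ from their values in the knots;
- (A2) they are uniformly bounded;
- (A3) their supports have width $\mathcal O(h)$;
- (A4) a window of that width contains a bounded number of knots.

It concludes that $\sum_k f(x_{j,k})\varphi_{j,k}-f=\mathcal O(h^p)$ for $f\in C^{p+\alpha}$. In the MLPT, (A1) and (A3) hold by construction. Assumption (A2), however, concerns products of arbitrarily many prediction matrices, whose entries may have both signs, and it is not proved there. Assumption (A4) rules out the growing numbers of knots per window that are needed to average out noise.

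Earlier work on such bounds falls into two classes. The first class treats a single smoothing step, known as local polynomial regression or moving least squares. Its stability is well understood, on quasi-uniform knots [Levin, 1998, Wendland, 2001] and on random knots [Fan and Gijbels, 1996, Tapiro-Moshe et al., 2026]. Multiplying these bounds over the levels gives an estimate that grows exponentially with the number of levels.

The second class treats the whole cascade as a subdivision scheme. On irregular knots, Daubechies et al. [1999] analyse interpolating schemes, in particular the cubic one. For least squares predictions, the closest results concern equispaced knots. Dyn et al. [2013] prove convergence to $C^1$ limits for linear fits, and conjecture that for higher degrees the variance of the limit tends to zero as the window grows. López-Ureña and Yáñez [2023] introduce kernel weights and prove convergence for degrees up to three, using large windows for general kernels in degrees two and three.

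The main result below covers all degrees and irregular knots, and it allows dyadic bandwidths. It proves (A2) and removes (A4), under a condition that can be read off from the knots: near the point of interest, their discrepancy is at most a small constant times the bandwidth. This relative discrepancy need not tend to zero across the levels. The result also provides the leading error term, the smoothness of the limit functions, and the approximation of derivatives.

The proof compares each prediction with a convolution by the equivalent kernel [Fan and Gijbels, 1996], using Koksma's inequality [Kuipers and Niederreiter, 1974]. Comparison with a simpler scheme is a known technique in subdivision [Dyn and Levin, 1995], and the large window limit is used by López-Ureña and Yáñez [2023]. The smoothness of convolution products with geometric scales is familiar from the up function [Rvachev, 1990]. Here these ideas are applied to many levels at once and modulo polynomials, so that no single step has to be a contraction.

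**Section 2** defines the transform and the discrepancy. **Section 3** states the main theorem, followed by the results near a boundary in **Subsection 3.2** and the counterexample in **Subsection 3.3**. **Section 4** verifies the condition for arbitrary, random and equispaced knots. **Section 5** lists what remains open. The longer proofs are in the appendices.

## 2 The Multiscale Local Polynomial Transform

### 2.1 Predictions and scaling functions

Fix an order $p\ge1$, and let $\Pi$ be the space of polynomials of degree below $p$. The following assumptions hold throughout.

- (K) The kernel $K$ is nonnegative, vanishes outside $[-1,1]$, has finite total variation, and $\int K>0$.
- (H) The bandwidths satisfy $\theta h_i\le h_{i+1}\le h_i/2$ for a fixed $\theta\in(0,1/2]$.

The letter $C$ denotes constants depending on $p$, $K$ and $\theta$ only.

Level $i$ has a locally finite set of knots $x_{i,k}$ with weights $w_{i,k}>0$. Let $\mu_i$ be the measure with mass $w_{i,k}$ in $x_{i,k}$. The transform of Jansen [2025] has *unit weights*, $w_{i,k}=1$. The knots need not be nested.

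**Definition 1** *The prediction $P_ig(x)$ is the value at $x$ of the polynomial $\pi\in\Pi$ that minimises*
$$\int K\left(\frac{x-y}{h_i}\right)[g(y)-\pi(y)]^2\,d\mu_i(y).\tag{1}$$
*With $\delta_{j,k}$ the indicator of the point $x_{j,k}$, and $J>j$, the scaling functions and the approximation of $f$ are*
$$\varphi^{[J]}_{j,k}=P_{J-1}\cdots P_j\delta_{j,k},\qquad f_j^{[J]}=\sum_kf(x_{j,k})\varphi_{j,k}^{[J]}=P_{J-1}\cdots P_jf.$$
*The superscript $[\infty]$ refers to the limit as $J\to\infty$.*

These are the functions of Jansen [2025, Section 3.2]. Their values in the knots of level $J$ are the entries of the product of the prediction matrices.

Write $U(u)=(1,u,\ldots,u^{p-1})^T$ and $\Gamma=\int UU^TK$, which is positive definite. The equivalent kernel is $K^*(u)=U(0)^T\Gamma^{-1}U(u)K(u)$. Replacing $\mu_i$ in (1) by Lebesgue measure turns $P_i$ into
$$T_ig(x)=\int K^*(u)\,g(x-h_iu)\,du.$$
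Both $P_i$ and $T_i$ reproduce $\Pi$.

### 2.2 Local discrepancy

For a point $z$, put $B_i=B_i(z)=[z-2h_i,z+2h_i]$. By (H), the values of $P_ig$ on $B_{i+1}$ depend only on those of $g$ on $B_i$. Hence, at level $i$, only the knots in $B_i$ affect $f_j^{[J]}(z)$.

**Definition 2** *Level $i$ has discrepancy at most $\varepsilon$ at $z$ if, for some $\lambda_i>0$,*
$$\big|\mu_i(I)-\lambda_i|I|\big|\le\varepsilon\lambda_ih_i\quad\text{for all intervals }I\subset B_i(z).\tag{2}$$

Intervals may be open, half open or closed, and $|I|$ is their length. The intensity $\lambda_i$ may depend on $i$ and $z$ in any way.

## 3 Approximation in an MLPT basis

### 3.1 The main result

Let $E_j(f;z)=\inf_{\pi\in\Pi}\sup_{B_j(z)}|f-\pi|$, and let $c_p=\int(-u)^pK^*(u)\,du/p!$.

**Theorem 1** *There are positive constants $\varepsilon_0,c,C$, depending only on $p,K,\theta$, with $c\varepsilon_0\le1/2$ and the following property. Let $j<J\le\infty$, and assume that each level $j\le i<J$ has discrepancy at most $\varepsilon_i\le\varepsilon_0$ at $z$. Then the values $\varphi_{j,k}^{[J]}(z)$ exist, and:*

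*(a) They vanish unless $x_{j,k}\in B_j$, and*
$$|\varphi_{j,k}^{[J]}(z)|\le C\,\frac{w_{j,k}}{\mu_j(B_j)},\qquad\text{so that}\qquad\sum_k|\varphi_{j,k}^{[J]}(z)|\le C.$$

*(b) For every function $f$ on $B_j$,*
$$|f_j^{[J]}(z)-f(z)|\le C\,E_j(f;z).$$
*For $f\in C^p(B_j)$, this is at most $Ch_j^p\sup_{B_j}|f^{(p)}|$.*

*(c) If $f\in C^p(B_j)$ and $\omega=\sup_{B_j}|f^{(p)}-f^{(p)}(z)|$, then*
$$\Big|f_j^{[J]}(z)-f(z)-c_pf^{(p)}(z)\sum_{j\le i<J}h_i^p\Big|\le C\omega h_j^p+C|f^{(p)}(z)|\sum_{j\le i<J}\varepsilon_ih_i^p.$$

*(d) Let $J=\infty$, and let all levels $i\ge j$ have discrepancy at most $\varepsilon\le\varepsilon_0$ at every point of an interval $\Omega$ with $|\Omega|\ge h_j$. If $\sup_{z\in\Omega}E_j(f;z)<\infty$, then the convergence to $f_j^{[\infty]}$ is uniform on $\Omega$. The limit is in $C^{p-1}(\Omega)$, and its derivative of order $p-1$ is locally Hölder continuous with exponent $1-c\varepsilon$. If moreover $f\in C^p$ and $|f^{(p)}|\le F$ on $\bigcup_{z\in\Omega}B_j(z)$, then*
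$$\sup_\Omega\big|(f_j^{[\infty]}-f)^{(r)}\big|\le CFh_j^{p-r},\qquad r=0,\ldots,p-1.$$

Proof. See Appendix A. □

Part (a) proves (A2), uniformly in the number of levels. With unit weights, the bound is $C/N$, where $N$ is the number of knots in $B_j$. This is why (A4) is no longer needed. It also controls the variance: uncorrelated errors of variance at most $\sigma^2$ in the coefficients give $f_j^{[J]}(z)$ a variance of at most $C\sigma^2/N$.

The passage from (a) to (b) is the classical argument, also used by Jansen [2025]. Part (d) applies to the scaling functions themselves, by taking $f=\delta_{j,k}$.

For even $K$ and even $p$, part (c) shows that the order $p$ is exact when the discrepancy is small enough. Indeed, $p!\,c_p=-Q_p(0)$, where $Q_p$ is the monic orthogonal polynomial of degree $p$ for the weight $K$. This polynomial is even and has simple zeros, so $c_p\ne0$.

**Remark 1** The weighted reconstruction of Jansen [2025] stops the refinement locally. It replaces $P_ig$ by $q_iP_ig+(1-q_i)g$, with functions $0\le q_i\le1$. Suppose that whenever $q_i(z)>0$, level $i$ has discrepancy at most $\varepsilon_0$ at $z$ and, if $i>j$, that $q_{i-1}=1$ on $B_i(z)$. Then (b) remains true for finite $J$. Indeed, if $i$ is the last level with $q_i(z)>0$, the output at $z$ is a convex combination of $f_j^{[i]}(z)$ and $f_j^{[i+1]}(z)$, where $f_j^{[j]}=f$. If there is no such level, the output is $f(z)$.

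### 3.2 Knots on a bounded interval

For knots in $[0,1]$, Theorem 1 serves the points at distance at least $2h_j$ from the end points. Closer to the boundary, the windows in (1) are truncated, and the predictions no longer resemble convolutions. A common alternative uses *shifted windows* [Gorry, 1990]. The kernel in (1) is then centred at the point of $[h_i,1-h_i]$ nearest to $x$, while the fitted polynomial is still evaluated at $x$.

**Theorem 2** *Let all knots lie in $[0,1]$, let $h_j\le1/2$, and replace each $B_i(z)$ by $B_i(z)\cap[0,1]$, in the hypotheses as well as in the conclusions of Theorem 1. With possibly different constants, the following holds for all $z\in[0,1]$ and $\Omega\subset[0,1]$.*

*(i) If $p=2$ and $K$ is even and concave on $[-1,1]$, then (a) and (b) hold for the unmodified predictions of Definition 1.*

*(ii) With shifted windows, (a), (b) and (d) hold for every $p$ and $K$.*

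Proof. See Appendix B. □

Case (i) includes the uniform, triangular, Epanechnikov and cosine kernels. The local linear transform with cosine kernel is the one used by Jansen [2025].

### 3.3 Bounded predictions with unbounded scaling functions

One might expect (A2) to follow from a uniform bound on the individual predictions. This fails, even on quasi-uniform knots with arbitrarily small gaps.

**Proposition 1** *Let $p\ge2$, let $K$ be continuous and positive on $(-1,1)$, and take $h_i=2^{-i}$ and unit weights. For every integer $N\ge p$ and every $R>1$, there are nested knots on $\mathbb R$ and a constant $Q$ such that:*

1. *all distances between neighbouring knots of level $i$ lie in $[h_i/Q,h_i/N]$;*
2. *$\sup|P_ig|\le Q\sup|g|$ for all $i$ and $g$;*
3. *for every $j$ there is a $k$ with $\max_l|\varphi_{j,k}^{[J]}(x_{J,l})|\ge R^{J-j}/Q$ for all finite $J>j$.*

Proof. See Appendix D. □

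These knots, whose subsampling is not of the even-odd type, satisfy (A1), (A3) and (A4). The error in approximating a smooth bump around $x_{j,k}$ is nevertheless unbounded in $J$.

## 4 Knots with small discrepancy

In this section, $\varepsilon_0\le1$ is small enough for both theorems.

### 4.1 Arbitrary knots

The *cell weight* of a knot is the length of the part of the domain that is closer to it than to any other knot of its level. For a single moving least squares step, such weights were proposed by Lipman [2009]. Let $\Delta_i$ be the supremum of the lengths of the intervals in the domain that contain no knot of level $i$.

**Corollary 1** *The discrepancy condition holds at every point in each of the following cases.*

*(i) The domain is $\mathbb R$ or $[0,1]$, the knots have cell weights, and $\Delta_i\le\varepsilon_0h_i/2$ for $j\le i<J$.*

*(ii) The domain is $\mathbb R$, the knots have unit weights, and the finest level $J<\infty$ is arbitrary with $\Delta_J<\infty$. With $d_i=2^{J-i}\Delta_J$, level $i<J$ keeps the first fine knot in each cell $[kd_i,(k+1)d_i)$, and $h_i=Nd_i$ with $N\ge2/\varepsilon_0$.*

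Proof. In (i), $|\mu_i(I)-|I||\le2\Delta_i$. In (ii), every cell holds exactly one knot of level $i$, so $|\mu_i(I)-|I|/d_i|\le2$. □

Arbitrary clustering can thus be handled either by weights or by a nested subsampling.

### 4.2 Knots from a random sample

Let the finest knots be an ordered iid sample of size $n\ge2$ from a density $f_X$, or the midpoints of its consecutive values. Use even-odd subsampling and $h_i=\nu2^{J-i}/n$.

**Corollary 2** *There is a constant $C$ such that, with probability at least $1-1/n$, the discrepancy condition holds for all $j<J$ and $z$ in either of the following cases.*

*(i) The knots have unit weights, $\nu f_X(z)\ge C\log n$, and $|f_X-f_X(z)|\le\varepsilon_0f_X(z)/8$ on $B_j(z)$.*

*(ii) The knots have cell weights, $f_X$ is supported on $[0,1]$, $z\in[0,1]$, and $\nu\inf_{[0,1]}f_X\ge C\log n$.*

*On $[0,1]$, the sets $B_i$ are understood as in Theorem 2.*

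Proof. Let $N(I)$ count the observations in $I$, and let $F_X(I)=\int_If_X$. Apply Bernstein's inequality to the intervals between the quantiles of orders $k/n$, and sandwich all other intervals. With probability at least $1-1/n$, every interval then satisfies
$$|N(I)-nF_X(I)|\le C\big(\sqrt{nF_X(I)\log n}+\log n\big).\tag{3}$$
The number of knots of level $i$ in $I$ differs from $2^{i-J}N(I)$ by at most two.

In (i), take $\lambda_i=2^{i-J}nf_X(z)$, so that $A=\lambda_ih_i=\nu f_X(z)$. By (3), the discrepancy is at most $\varepsilon_0/2+C(\sqrt{A\log n}+\log n)/A$. This is at most $\varepsilon_0$ when $A/\log n$ is large enough.

In (ii), an interval without knots of level $i$ has $N(I)\le2^{J-i+1}$, so (3) gives $nF_X(I)\le C2^{J-i}\log n$. Hence $\Delta_i\le Ch_i\log n/(\nu\inf f_X)$, and Corollary 1(i) applies. □

This supports the logarithmic factor in the bandwidths of Jansen and Amghar [2017]. For the power law $f_X\propto|x-x_0|^{-1/2}$ on $[0,1]$ of Jansen [2025], and $\nu$ a large multiple of $\log n$, case (i) covers all $z$ with $|z-x_0|\ge Ch_j$. Case (ii) includes the singular point.

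### 4.3 Equispaced knots

**Corollary 3** *Take $x_{i,k}=2^{-i}k$, unit weights, and $h_i=2^{-i}N$ with $N\ge1/\varepsilon_0$. For every order $p$, the subdivision scheme converges uniformly for bounded data. Its limits are in $C^{p-1}$, with Hölder exponent at least $p-c/N$. The function $\varphi=\varphi_{0,0}^{[\infty]}$ satisfies*
$$\frac1{4N+1}\le\sum_k\varphi(x-k)^2\le\frac CN\qquad\text{for all }x.$$

Proof. The discrepancy is at most $1/N$, so Theorem 1 applies. The lower bound follows from the Cauchy-Schwarz inequality, since $\sum_k\varphi(x-k)=1$ has at most $4N+1$ nonzero terms. □

The uniform kernel with $N=n-1/4$ gives the primal $2n$-point least squares scheme of degree $p-1$ of Dyn et al. [2013]. The upper bound proves the first part of their Conjecture 8, with the exact rate $1/n$.

## 5 Concluding discussion and outlook

Under (K), (H) and a small local discrepancy, boundedness of the MLPT scaling functions is a theorem, and function values are valid coefficients for any number of refinement levels. Proposition 1 shows that, with unit weights, the discrepancy condition cannot be replaced by a condition on gaps and separation alone.

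Three questions are not settled here. First, $\varepsilon_0$ has not been evaluated numerically, so the results give no guarantee for windows with only a few more than $p$ knots. Second, for $p>2$ the unmodified transform is not covered near a boundary. Third, the results concern the scaling functions only. The update step and the risk of the thresholded density estimator require a separate analysis.

## Appendices

## A Proof of Theorem 1

For a compact interval $B$, let $\|g\|_B=\sup_B|g|+\operatorname{Var}_Bg$, where $\operatorname{Var}$ is the pointwise total variation. This norm is submultiplicative and invariant under affine changes of variable. Put $B_i'=[z-h_i,z+h_i]$, which contains $B_{i+1}$.

**Lemma 1** *There is an $\varepsilon_*\in(0,1]$, depending on $p$ and $K$, with the following property. If a measure $\mu_i$, discrete or not, satisfies (2) with $\varepsilon\le\varepsilon_*$, then $P_i$ is well defined on $B_i'$, and*
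$$\|P_ig\|_{B_i'}\le\frac C{\mu_i(B_i)}\int_{B_i}|g|\,d\mu_i\le C\sup_{B_i}|g|,\tag{4}$$
$$\sup_{B_i'}|P_ig-T_ig|\le C\varepsilon\inf_{\pi\in\Pi}\|g-\pi\|_{B_i}.\tag{5}$$

Proof. A function $v$ of bounded variation on $B_i$ equals its value at the left end plus the difference of its positive and negative variations. These variations are monotone, so their superlevel sets are intervals. Integrating (2) over the superlevel sets gives Koksma's inequality
$$\Big|\frac1{\lambda_ih_i}\int_{B_i}v\,d\mu_i-\frac1{h_i}\int_{B_i}v\,dy\Big|\le\varepsilon\|v\|_{B_i}.\tag{6}$$
For $x\in B_i'$, define
$$\Gamma_i(x)=\frac1{\lambda_ih_i}\int_{B_i}(UU^TK)\Big(\frac{x-y}{h_i}\Big)d\mu_i(y),\qquad b_i(x)=\frac1{\lambda_ih_i}\int_{B_i}(UK)\Big(\frac{x-y}{h_i}\Big)g(y)\,d\mu_i(y).$$
Each function $u^rK(u)$ has bounded variation, so (6) gives $|\Gamma_i(x)-\Gamma|\le C\varepsilon$. For $\varepsilon_*$ small enough, $\Gamma_i(x)$ is invertible, $|\Gamma_i(x)^{-1}-\Gamma^{-1}|\le C\varepsilon$, and
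$$P_ig(x)=U(0)^T\Gamma_i(x)^{-1}b_i(x).$$

By (2), $\lambda_ih_i\le\mu_i(B_i)\le5\lambda_ih_i$. Taking the variation in $x$ under the integral sign, the entries of $\Gamma_i$ have norm at most $C$ on $B_i'$. Those of $b_i$ have norm at most $C\int_{B_i}|g|\,d\mu_i/\mu_i(B_i)$. Since $\operatorname{Var}\Gamma_i^{-1}\le\sup|\Gamma_i^{-1}|^2\operatorname{Var}\Gamma_i$, this proves (4).

By (6), $b_i(x)$ differs from its counterpart for Lebesgue measure by at most $C\varepsilon\|g\|_{B_i}$. Hence $|P_ig-T_ig|\le C\varepsilon\|g\|_{B_i}$ on $B_i'$. As $P_i-T_i$ annihilates $\Pi$, (5) follows. □

Write $T_{l,i}=T_{i-1}\cdots T_l$, with $T_{i,i}$ the identity. This operator maps functions on $B_l$ to functions on $B_i$.

**Lemma 2** *For $i\ge l$ and bounded measurable $g$, the following holds with $\gamma=p$:*
$$E_i(T_{l,i}g;z)\le C\,(h_i/h_l)^\gamma\sup_{B_l}|g|.\tag{7}$$

Proof. Let $L=\int|K^*|$ and $V=\operatorname{Var}_{\mathbb R}K^*$. If $i-l<p+2$, then (7) holds because each $T_m$ has norm at most $L$ and $h_i/h_l\ge\theta^{p+1}$.

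Otherwise, rescale so that $h_l=1$, and extend $g$ by zero outside $B_l$. Then $T_{l,i}g=\Psi*g$ on $B_i$, where $\Psi$ is supported in $[-2,2]$ and has Fourier transform
$$\widehat\Psi(\xi)=\prod_{m=l}^{i-1}\widehat{K^*}(h_m\xi).$$
As $\int K^*=1$, we have $|\widehat{K^*}(\xi)|\le\min(L,\,1+L|\xi|,\,V/|\xi|)$. Each of the first $p+2$ factors is therefore at most $C/(1+|\xi|)$ in modulus. Among the other factors, those with $h_m|\xi|\ge V$ have modulus at most one. For the remaining ones, (H) gives $\sum h_m|\xi|\le2V$, so their product has modulus at most $e^{2LV}$.

Hence $|\widehat\Psi(\xi)|\le C(1+|\xi|)^{-p-2}$, uniformly in $i$. Fourier inversion gives $\Psi\in C^p$ with $|\Psi^{(p)}|\le C$. Thus $|(\Psi*g)^{(p)}|\le C\sup|g|$, and Taylor's formula at $z$ proves (7). □

The first two steps below use only Lemma 1, reproduction of $\Pi$, and (7) for some fixed $\gamma>0$.

*Step 1: decay modulo polynomials.* Let $g_j=f$ and $g_{i+1}=P_ig_i$ on $B_{i+1}$. Let $\varepsilon\le\varepsilon_*$ bound all $\varepsilon_i$. Put $m=j+1$, and for $i\ge m$ define
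$$v_i=\inf_{\pi\in\Pi}\|g_i-\pi\|_{B_i}.$$
By (4), $v_{i+1}\le CE_i(g_i;z)$ for $j\le i<J$. By (5), the function $r_l=(P_l-T_l)g_l$ is bounded by $C\varepsilon v_l$ on $B_{l+1}$, for $m\le l<J$. Iterating $g_{l+1}=T_lg_l+r_l$ gives
$$g_i=T_{m,i}g_m+\sum_{l=m}^{i-1}T_{l+1,i}r_l\quad\text{on }B_i.$$
Apply (7) to each term, after subtracting a polynomial from $g_m$. This yields
$$v_{i+1}\le C\Big(\frac{h_i}{h_m}\Big)^\gamma v_m+C\varepsilon\sum_{l=m}^{i-1}\Big(\frac{h_i}{h_{l+1}}\Big)^\gamma v_l.$$
By (H), the numbers $\beta_i=v_i/h_i^\gamma$ satisfy $\beta_{i+1}\le C_1(\beta_m+\varepsilon\sum_{l=m}^{i-1}\beta_l)$, for a constant $C_1\ge1$. Induction gives $\beta_i\le C_1(1+C_1\varepsilon)^{i-m}\beta_m$. Put $c=C_1/\log2$. Since $2^{i-m}\le h_m/h_i$, we obtain
$$v_i\le C_1v_m(h_i/h_m)^s,\qquad s=\gamma-c\varepsilon.\tag{8}$$
Fix $\varepsilon_0\le\varepsilon_*$ with $c\varepsilon_0\le\min(\gamma,1)/2$, and let $\varepsilon\le\varepsilon_0$ from here on.

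*Step 2: parts (a) and (b).* By (4) and polynomial reproduction, $|g_{l+1}(z)-g_l(z)|\le Cv_l$. Summing (8) shows that $g_J(z)$ exists also for $J=\infty$, and that
$$|g_J(z)-g_i(z)|\le Cv_m(h_i/h_m)^s,\qquad m\le i<J.\tag{9}$$
In particular,
$$|g_J(z)|\le C\|g_m\|_{B_m}\le\frac C{\mu_j(B_j)}\int_{B_j}|f|\,d\mu_j.\tag{10}$$
Taking $f=\delta_{j,k}$ proves (a). Applying (10) to $f-\pi$, with $\pi\in\Pi$, proves (b).

*Step 3: part (c).* The remainder of the Taylor polynomial of degree $p$ at $z$ is at most $C\omega h_j^p$ on $B_j$. By (b), it therefore suffices to treat $f(x)=(x-z)^p$. For this function, $T_if-f=p!\,c_ph_i^p$. By (5),
$$|P_if-f-p!\,c_ph_i^p|\le C\varepsilon_ih_i^p\quad\text{on }B_{i+1}.$$
For finite $J$, insert this into
$$f_j^{[J]}-f=\sum_{i=j}^{J-1}P_{J-1}\cdots P_{i+1}(P_if-f).$$
Each product preserves constants, and is bounded at $z$ by (a), applied from level $i+1$. This proves (c) for finite $J$. The case $J=\infty$ follows by taking the limit.

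*Step 4: part (d).* We use the following classical consequence of Marchaud's inequalities [Marchaud, 1927; DeVore and Lorentz, 1993, Chapters 2 and 6]. Let $p-1/2\le s\le p$, and let $\Delta_t^p$ be the $p$th forward difference with step $t$. Suppose that, on an interval of length $h$,
$$|u|\le A\quad\text{and}\quad|\Delta_t^pu|\le A(t/h)^s\quad\text{wherever defined}.\tag{11}$$
Then $u\in C^{p-1}$, $|u^{(r)}|\le CAh^{-r}$ for $r<p$, and $u^{(p-1)}$ is Hölder continuous with exponent $s-p+1$.

Let $M=\sup_{z\in\Omega}E_j(f;z)$. Then $v_m\le CM$ at every point of $\Omega$, so (9) gives uniform convergence. Let $y,y+pt\in\Omega$ with $0<pt\le2h_m$, and take the largest $i\ge m$ with $pt\le2h_i$. Then $h_i\le Ct$, and all points of the difference lie in $B_i(y)$. Use (8) at $y$ for $\Delta_t^pg_i(y)$, and (9) at each of the $p+1$ points. This gives
$$|\Delta_t^pg_\infty(y)|\le CM(t/h_j)^s.\tag{12}$$

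Consider a subinterval of $\Omega$ of length $h_j$, a point $z$ in it, and a polynomial $\pi$ attaining $E_j(f;z)$. By (b), $u=g_\infty-\pi$ is bounded by $CM$ on this subinterval. Together with (12), this gives (11) with $A=CM$, the steps $pt>2h_m$ being covered by the bound on $|u|$. The smoothness follows.

Finally, let $|f^{(p)}|\le F$. Then $M\le CFh_j^p$ and $|\Delta_t^pf|\le Ft^p$. Hence $u=g_\infty-f$ satisfies (11) with $A=CFh_j^p$. □

## B Proof of Theorem 2

*Case (i).* All sets are now intersected with $[0,1]$, and $T_i$ is defined by (1) with Lebesgue measure on $[0,1]$. Each window is truncated on at most one side. The matrices that replace $\Gamma$ are therefore uniformly positive definite, and Lemma 1 holds with the same proof. The following result, proved in Appendix C, takes the place of the Fourier argument.

**Lemma 3** *Let $p=2$, let $K$ be even and concave on $[-1,1]$, and let $h_i\le1/2$. There is a $\Lambda\in[1,2)$, depending only on $K$, such that the Lipschitz constants on $[0,1]$ satisfy $\operatorname{Lip}(T_ig)\le\Lambda\operatorname{Lip}(g)$.*

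Extend a bounded function $g$ on $B_l$ by zero. The convolution of a bounded function with a compactly supported function of bounded variation is Lipschitz. Applying this to the entries of the normal equations gives $\operatorname{Lip}(T_lg)\le C\sup|g|/h_l$. Lemma 3 then yields
$$E_i(T_{l,i}g;z)\le C\Lambda^{i-l}(h_i/h_l)\sup|g|.$$
As $2^{i-l}\le h_l/h_i$, this is (7) with $\gamma=1-\log_2\Lambda>0$. Steps 1 and 2 of Appendix A prove (a) and (b).

*Case (ii).* Here $B_i$ and $B_i'$ denote the full intervals in $\mathbb R$. The shifted rule makes sense for $x$ outside $[0,1]$ as well. With $\bar x$ the point of $[h_i,1-h_i]$ nearest to $x$, it reads
$$U\big((\bar x-x)/h_i\big)^T\,\Gamma_i(\bar x)^{-1}b_i(\bar x).$$
Extend $\mu_i$ by $\lambda_i$ times Lebesgue measure outside $[0,1]$. This leaves the shifted rule unchanged, and (2) now holds on all of $B_i$. The map $x\mapsto\bar x$ is monotone and sends $B_i'$ into itself. The proof of (4) therefore applies to the shifted rule.

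Let $g_{i+1}$ be obtained from $g_i$ by the shifted rule, on all of $B_{i+1}$. For $i\ge j+1$, we claim that $g_{i+1}=P_ig_i$, where $P_i$ is the unshifted prediction for the extended measure. The two rules coincide on $[h_i,1-h_i]$. For $x<h_i$, both use only values on $B_i\cap(-\infty,2h_i]$. Since $2h_i\le h_{i-1}$, the function $g_i$ is a single polynomial on that set, and both rules reproduce it. The case $x>1-h_i$ is symmetric.

Steps 1, 2 and 4 of Appendix A use the first prediction only through (4) and polynomial reproduction. They therefore apply without change. □

## C Proof of Lemma 3

The notation in this appendix is local. By approximation, take $g\in C^1$. As $T_ig$ is Lipschitz, it suffices to bound its derivative almost everywhere. Where the window is not truncated, $T_i$ is convolution with a probability density, and the derivative is at most $\operatorname{Lip}(g)$. By symmetry and scaling, it remains to treat the smoother $T$ with bandwidth one on $[0,\infty)$, at a point $0<x<1$.

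Let $Y$ have density $w(y)$ proportional to $K(y-x)$ on $[0,1+x]$. Let $m=x+d$ be its mean, where $d>0$ because $K$ is even, and let $\sigma^2$ be its variance. For $0\le t<1+x$, define
$$S(t)=P(Y>t),\qquad H(t)=w(t)/S(t),\qquad e(t)=E(Y\mid Y>t).$$
As $w$ is log-concave, the hazard rate $H$ is nondecreasing. This gives $\int_t^\infty S\le mS(t)$, hence $EY^2\le2m^2$ and $\sigma\le m$. As $w$ is unimodal with mode $x$, we also have $d^2\le3\sigma^2$ [Johnson and Rogers, 1951].

The least squares line for the weight $w$ takes the value $\int gw\ell_\xi$ at $\xi$, where
$$\ell_\xi(y)=1+(\xi-m)(y-m)/\sigma^2.$$
Put $k=w\ell_x$ and $G(t)=\int_t^\infty w\ell_0=S(t)\ell_0(e(t))$. Note that $k(0)>0$ and $G(0)=1$.

In the variable $u=y-x$, the normal equations have matrix $\int_{-x}^1UU^TK\,du$ and right hand side $\int_{-x}^1UK\,g(x+u)\,du$. Differentiating their solution in $x$ gives
$$(Tg)'(x)=\int g'k+k(0)\Big[g(0)-\int gw\ell_0\Big]=\int g'D,\qquad D=k-k(0)G.$$
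Taking $g(y)=y$ shows that $\int D=1=\int k$. The function $\ell_x$ decreases and vanishes at $t_1=m+\sigma^2/d$. We show that $D\ge\min(k,0)$ on $[0,1+x)$, in three ranges.

*The range $t\le x$.* We first prove that
$$(x+d)(4d+x/2)\ge d/w(0).\tag{13}$$
Normalise $K(x)=1$, and put $\rho=\int_x^1K$ and $Z=\int_{-x}^1K=1/w(0)$. Then $dZ=\int_x^1uK(u)\,du$. The left side of (13) is $x^2/2+d(4d+9x/2)$, so we may assume $dZ>x^2/2$.

By concavity, $K(u)\le1+a(x-u)$ on $[-1,1]$ for some $a\ge0$. If $ax\ge2$, then $dZ\le x/(2a)+1/(6a^2)<x^2/2$, a contradiction. Hence $ax<2$, and
$$Z\le\rho+2x+ax^2\le\rho+4x.$$
Since $K\le1$ on $[x,1]$, we have $dZ\ge\rho(x+\rho/2)\ge\rho Z/4$. Thus $\rho\le4d$ and $Z\le4d+4x$, which proves (13).

The Cauchy-Schwarz inequality and (13) now give
$$\ell_0(x/2)(\sigma^2+dm)=\Big(1+\frac{m(d+x/2)}{\sigma^2}\Big)(dm+\sigma^2)\ge m\big(\sqrt d+\sqrt{d+x/2}\big)^2\ge m(4d+x/2)\ge\frac d{w(0)}.$$
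On $[0,x]$ we have $w\ge w(0)$, while $\ell_0$ is positive, affine and decreasing. Therefore
$$G(t)=1-\int_0^tw\ell_0\le1-t\,w(0)\ell_0(x/2)\le1-\frac{d\,t}{\sigma^2+dm}=\frac{\ell_x(t)}{\ell_x(0)}.$$
It follows that $k(0)G(t)\le w(0)\ell_x(t)\le k(t)$, so $D(t)\ge0$.

*The range $x\le t\le t_1$.* Given $Y>t$, the density of $Y-t$ is bounded by $H(t)$, so its mean is at least $1/(2H(t))$. Hence $e'(t)=H(t)[e(t)-t]\ge1/2$. As $H$ is nondecreasing and $\ell_x(t)\ge0$,
$$\frac{D(t)}{S(t)}\ge H(x)\ell_x(t)-k(0)\Big[\ell_0(e(x))-\frac{m(t-x)}{2\sigma^2}\Big].$$
The right side is affine in $t$. At $t=x$ it equals $D(x)/S(x)\ge0$. At $t=t_1$ it is nonnegative too, because $\ell_x(t_1)=0$, $\ell_0(e(x))\le1$, and
$$\frac{m(t_1-x)}{2\sigma^2}=\frac{m(d+\sigma^2/d)}{2\sigma^2}\ge\frac m\sigma\ge1.$$
So $D(t)\ge0$ in this range.

*The range $t\ge t_1$.* Here $\ell_0(e(t))\le\ell_0(t_1)=1-m/d\le0$. Hence $G(t)\le0$ and $D(t)\ge k(t)$.

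The negative part of $D$ is thus bounded by that of $k$. As both functions integrate to one,
$$\int|D|\le\int|k|=E|\ell_x(Y)|<\big(E\ell_x(Y)^2\big)^{1/2}=(1+d^2/\sigma^2)^{1/2}\le2.$$
The strict inequality holds because $|\ell_x(Y)|$ is not constant. The bound $\int|k|<2$ also holds at $x=0$, by the same argument, and at $x=1$, where $\int|k|=1$. Since $\int|k|$ is continuous in $x\in[0,1]$, its maximum $\Lambda$ is below two. □

## D Proof of Proposition 1

Take a rational $\eta$ with $0<(p+2)\eta<1/N$. Put $\alpha_1=-2+\eta$, and $\alpha_r=-2+(r+1)\eta$ for $2\le r\le p$. In Lagrange interpolation at these nodes, the weight of $\alpha_1$ at the point $\alpha_1/2$ is
$$L=\prod_{r=2}^p\frac{\alpha_1/2-\alpha_r}{\alpha_1-\alpha_r}.$$
As $|L|\to\infty$ for $\eta\to0$, we can fix $\eta$ with $|L|>R$. For a large integer $M$, define
$$A_r=\Big\{\alpha_r+\frac{l\eta}{4M^2}:l=0,\ldots,M-1\Big\},\qquad X=\frac1N\mathbb Z\ \cup\ \bigcup_{m\ge0}\bigcup_{r=1}^p2^mA_r.$$
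The knots of level $i$ are $2^{-i}X$. They are nested, since $2X\subset X$.

All points of $X$ have a common denominator, which gives the first claim. The central half of every window contains at least $p$ points of the lattice, and $K$ is bounded below on $[-1/2,1/2]$. The normal equations are therefore uniformly positive definite. As the number of knots per window is bounded, the second claim follows.

For $x,y\in X$, let $a(x,y)$ be the weight of $y$ in the prediction at $x/2$, with bandwidth one and knots $X$. If $g_{i+1}=P_ig_i$, then $s_i(x)=g_i(2^{-i}x)$ satisfies
$$s_{i+1}(x)=\sum_{y\in X}a(x,y)s_i(y).$$
Let $\alpha^+=\max A_1\le-2+5\eta/4$, and suppose that $s_i$ vanishes on $X\cap(\alpha^+,\infty)$. A point $x$ of that set has $x\ge-2+3\eta$, so its window starts at $x/2-1\ge-2+3\eta/2>\alpha^+$. Hence $s_{i+1}$ vanishes on the same set.

For $x\in A_1$, the window starts strictly between $-2$ and $\alpha_1$. It contains all of $A_1,\ldots,A_p$, and at most $2N+1$ other knots, all to the right of $\alpha^+$. Consequently,
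$$s_{i+1}(x)=\sum_{y\in A_1}a(x,y)s_i(y),\qquad x\in A_1.\tag{14}$$

As $M\to\infty$, the matrix of the normal equations in this window, divided by $M$, tends to that for the $p$ nodes $\alpha_r$ with positive weights $K(\alpha_1/2-\alpha_r)$. Least squares on $p$ nodes is interpolation. Hence $Ma(x,y)\to L$, uniformly in $x,y\in A_1$. Fix $M$ so that all these $a(x,y)$ have the same sign and modulus at least $R/M$.

Start with $s_j$ the indicator of one point of $A_1$. By (14) and induction, $s_J$ has constant sign on $A_1$ for every $J>j$, with modulus at least $R^{J-j}/M$. This is the third claim. □
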